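\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\ochi}{\overline{\chi}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{The cost of certainty in the compressed MPO--MPS product:\\ Communication lower bounds for sweeping algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

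\begin{abstract}
Successive randomized compression (SRC) applies an MPO of bond dimension $D$ to an MPS of bond dimension $\chi$, and it recovers the product with probability one if the product has bond dimension $\ochi$.
It carries $2D\chi\ochi$ numbers across each bond, while the standard deterministic methods with an exact recovery guarantee carry about $(D\chi)^2/2$.
This paper proves that such a gap is unavoidable for sweeping algorithms, which work on one site at a time and pass intermediate results between neighbors.
Assume exact arithmetic, a sufficiently long chain, $1\ll D\le\chi$, and $\ochi\ll D\chi$.
Then every deterministic sweeping algorithm that recovers all products of bond dimension \emph{two} must, on some input, carry $(1/8-o(1))(D\chi)^2$ numbers across each bond in the middle half of the chain.
If also $\ochi\gg1$, every randomized sweeping algorithm that recovers products of bond dimension $\ochi$ must carry $(2-o(1))D\chi\ochi$, so SRC is optimal by this measure.
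Both constants are best possible at any given bond.
A further bound treats integer inputs and counts bits.
The results concern data movement rather than runtime, and they use no complexity-theoretic hypothesis.
\end{abstract}

\section{Introduction}

Matrix product states (MPSs) and matrix product operators (MPOs) represent exponentially large vectors and matrices as chains of small tensors.
Most algorithms for these formats travel back and forth along the chain.
At each site, they update an \emph{environment}, a tensor that summarizes the sites already visited, and hand it to the next site.
The size of the environments largely determines what these algorithms cost.

A basic task is to compute an MPS $\ket{\eta}\approx H\ket{\psi}$ of bond dimension $\ochi$ from an MPO $H$ of bond dimension $D$ and an MPS $\ket{\psi}$ of bond dimension $\chi$.
A minimal requirement is \emph{exact recovery}: if the product has bond dimension $\ochi$, the algorithm should find it.
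Any method whose error is within a finite factor of the best possible has this property.

The standard deterministic methods fall into two groups.
Contract-then-compress \cite{Ose11} and the density matrix method \cite{MFSS24} guarantee exact recovery, but their environments are $D\chi\times D\chi$ matrices.
Zip-up \cite{SW10} and fitting \cite{VC04} use environments of size $\order(D\chi\ochi)$, but they can be inaccurate or fail to converge.
Cama\~no, Epperly, and Tropp \cite{CET25} obtained both advantages by using randomness.
Their algorithm, successive randomized compression (SRC), makes two sweeps with environments of size $D\chi\ochi$ and achieves exact recovery with probability one \cite[Thm.~3]{CET25}.
More recently, Milbradt et al.\ \cite{MSM+26} proposed a deterministic counterpart, successive deterministic compression (SDC), which performs comparably in their experiments.
These developments raise two questions.

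\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Environment size problem.}
Can a deterministic algorithm match both the guarantee and the small environments of SRC?
Can a randomized algorithm keep the guarantee with smaller environments?}}
\end{center}

For long chains, we answer both questions in the negative.
We measure an algorithm by its \emph{traffic}, the total number of scalars that it carries across a bond.
It may make any number of sweeps and do any amount of work at each site.
For $1\ll D\le\chi$ and $\ochi\ll D\chi$, we prove the following worst-case bounds at every bond in the middle half of an $n$-site chain.
\begin{itemize}
\item \textbf{Certainty is expensive.}
In exact arithmetic and for $n\ge D^2\chi$, deterministic recovery of products of bond dimension two requires traffic $(1/8-o(1))(D\chi)^2$.
The same holds for randomized algorithms that may give up but never err (Theorem~\ref{thm:certified}).
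The density matrix method is asymptotically within a factor of four of this bound.
\item \textbf{SRC has optimal traffic.}
In exact arithmetic and for $\ochi\gg1$ and $n\ge8D\ochi$, exact recovery with any positive probability requires traffic $(2-o(1))D\chi\ochi$ (Theorem~\ref{thm:random}).
SRC attains this bound, including the factor two.
\item \textbf{The gap persists in finite precision.}
For integer inputs with $\order(\log(D\chi))$ bits per entry and $n\ge D^2\chi$, a deterministic algorithm needs $(1/8-o(1))(D\chi)^2$ bits to tell a product of bond dimension two from zero.
With failure probability $\delta$, where $1\ll\log(1/\delta)\ll D\chi$, the bound is $(1-o(1))D\chi\log_2(1/\delta)$ bits (Theorem~\ref{thm:bits}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:background} defines the model.
Section~\ref{sec:lower} constructs the hard inputs and states the lower bounds.
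Section~\ref{sec:existing} gives matching upper bounds and discusses earlier work.
The appendices contain the remaining proofs.

\subsection{Notation}

The physical dimension is $d=2$, and we assume $4\le D\le\chi$ throughout.
Stated bond dimensions are upper bounds.
Bond $j$ joins sites $j$ and $j+1$, and it is a \emph{middle bond} if $n/4\le j\le3n/4$.
We write $[k]=\{1,\dots,k\}$ and $\norm{\cdot}_{\rm F}$ for the Frobenius norm.
Logarithms have base two.
Finally, set
\[
W_0\coloneqq(D-2)(\chi-1),
\]
so that $W_0=(1-o(1))D\chi$ as $D\to\infty$.

\section{Background}\label{sec:background}

This section defines sweeping algorithms and records the two properties of them that we use.

\subsection{Sweeping algorithms}

In a \emph{sweeping algorithm}, site $i$ holds the cores $H^{(i)}$ and $\psi^{(i)}$ and an unlimited private memory.
Control starts and ends at site $1$, and it moves between adjacent sites in any pattern.
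Each move carries a \emph{message}, which consists of a finite list of real numbers and a discrete label.
The active site can read its own memory, the incoming message, and the \emph{seed}, a sequence of independent random reals shared by all sites.

Each computational step evaluates a semialgebraic map or branches on a semialgebraic condition.
This allows arithmetic, comparisons, pivoting, and exact QR, eigenvalue, and singular value decompositions.
When a run ends, site $1$ either \emph{abstains} or \emph{returns}.
If it returns, each site holds one core of an MPS $\ket{\eta}$ of bond dimension $\ochi$.

The \emph{traffic} $T_j$ of a run is the number of complex scalars carried across bond $j$, summed over both directions.
A real number counts as one half.
Labels and the seed are free.

For example, the first sweep of SRC carries a $\ochi\times D\times\chi$ tensor $C^{(j)}$ across bond $j$, and the second carries back a tensor $S^{(j+1)}$ of the same size \cite[Alg.~1]{CET25}.
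Thus $T_j\le2D\chi\ochi$.
Two-site updates also fit the model, since one site can send its partially contracted tensor to the other.

A \emph{computation path} is a finite record of steps and branch outcomes.
There are countably many paths.
Each involves finitely many entries of the seed, and it fixes all labels, message lengths, and output shapes.
The inputs and seeds that follow a path form a semialgebraic set, on which the messages and outputs are semialgebraic functions.
We use two standard facts \cite{BCR98}: a semialgebraic set with empty interior has measure zero, and a semialgebraic map on an open set is $C^1$ on a dense open subset.

\subsection{Cutting and pasting}\label{sec:paste}

Fix a seed and a bond.
Write an input as $(A,B)$, where $A$ describes the cores to the left of the bond and $B$ those to the right.
The \emph{transcript} is the sequence of messages that cross the bond.
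Each side acts only on its own input and the messages it has received.

It follows by induction on the messages that, if $(A',B)$ and $(A,B')$ have the same transcript, then $(A',B')$ has that transcript too.
On $(A',B')$, the left side behaves as it does on $(A',B)$, and the right side behaves as it does on $(A,B')$.
This is the classical crossing sequence principle \cite{Hen65}.

\section{Lower bounds for the compressed product}\label{sec:lower}

We will paste two inputs together and change the product without the algorithm noticing.
The difficulty is that the pasted product must still have small bond dimension, since the algorithm promises nothing otherwise.
We first reduce to a problem about matrices, and we then show how to make the change have rank exactly one.

\subsection{Step 1: Hiding a matrix product in the chain}

The left end of the chain will encode a wide matrix $A$, and the right end a tall matrix $B$.
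Their shared dimension $W$ can be nearly $D\chi$.

\begin{lemma}[Embedding]\label{lem:embed}
Let $a\ge1$ and $\ell\ge0$ be integers with $2^\ell\le D/4$, and put
\[
D_0=D-2^\ell-1,\qquad\chi_0=\chi-2^\ell,\qquad W=D_0\chi_0,\qquad\lambda=a\lceil D_0/2^\ell\rceil+\ell.
\]
Suppose $n\ge4\lambda$.
There are an MPO $H$ of bond dimension $D$, a linear isometry $\Phi$ from $\C^{a\times a}$ to $n$-site states, and MPSs $\ket{\psi_{A,B}}$ of bond dimension $\chi$ such that
\[
H\ket{\psi_{A,B}}=\Phi(AB)\qquad\text{for all }A\in\C^{a\times W},\ B\in\C^{W\times a}.
\]
The cores of $H$ are fixed and have entries $0$ and $1$.
Each entry of a core of $\ket{\psi_{A,B}}$ is a constant $0$ or $1$, a prescribed entry of $A$ (first $\lambda$ sites only), or a prescribed entry of $B$ (last $\lambda$ sites only).
If $\rank M=r$, then $\Phi(M)$ has Schmidt rank $r$ at each middle bond and is an MPS of bond dimension $r+1$.
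\end{lemma}

Appendix~\ref{app:embed} gives the construction.
The choice $\ell=0$ yields $W=W_0$, and a larger $\ell$ permits a shorter chain.
From now on, we identify the input $(H,\ket{\psi_{A,B}})$ with the pair $(A,B)$.

\subsection{Step 2: An invisible rank-one change}

Assume that $m\coloneqq W-2a\ge1$.
We use inputs of the form
\begin{equation}\label{eq:inputs}
A=\begin{bmatrix}Z&X&\Id\end{bmatrix},\qquad
B=\begin{bmatrix}\Id\\Y\\\tZ\end{bmatrix},\qquad
AB=Z+XY+\tZ,
\end{equation}
where $X\in\C^{a\times m}$, $Y\in\C^{m\times a}$, and $Z,\tZ\in\C^{a\times a}$.
Let $\mathcal S(M)$ be the set of these inputs with $AB=M$.
Both $(X,Y,Z)$ and $(X,Y,\tZ)$ are global coordinates on $\mathcal S(M)$.

Suppose that $(A,B)$, $(A',B)$, and $(A,B')$ lie in $\mathcal S(M)$.
Then
\begin{equation}\label{eq:cross}
A'B'=M+(A'-A)(B'-B)=M+(X'-X)(Y'-Y).
\end{equation}
Suppose also that the \emph{last} nonzero column $x$ of $X'-X$ and the \emph{first} nonzero row $y$ of $Y'-Y$ have the same index $k$.
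Only one term of the matrix product then survives, and $A'B'=M+xy$.
The columns before $k$ and the rows after $k$ do not affect the answer.
We use them to cancel the effect of $x$ and $y$ on the messages.

\begin{proposition}[Invisible rank-one change]\label{prop:fool}
Fix a sweeping algorithm, a seed, a middle bond $j$, and a matrix $M$ of rank $r$.
Suppose that all inputs in a nonempty open set $\mathcal U\subseteq\mathcal S(M)$ follow the same computation path and return $\Phi(M)$ with traffic
\begin{equation}\label{eq:small}
T_j<am-\ochi^2/2-r\ochi.
\end{equation}
Then, arbitrarily close to some point of $\mathcal U$, there are inputs $(A',B')$ of the form \eqref{eq:inputs} with $\rank(A'B'-M)=1$ on which the algorithm still returns $\Phi(M)$.
If $a=2r$, these inputs can be chosen with $\rank(A'B')\le r$.
\end{proposition}

\begin{proof}
Split the target and the output at bond $j$:
\[
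\Phi(M)=\sum_{i=1}^r\ket{\phi_i}\otimes\ket{\zeta_i},\qquad
\ket{\eta}=\sum_c\ket{\mathsf l_c}\otimes\ket{\mathsf r_c}.
\]
The first decomposition is fixed.
The second comes from contracting the output cores on each side, and it has at most $\ochi$ terms.
Define two maps on $\mathcal U$.
The map $f$ lists the numbers sent rightward across bond $j$, together with the inner products $\langle\mathsf l_c|\mathsf l_{c'}\rangle$ and $\langle\phi_i|\mathsf l_c\rangle$.
The map $g$ lists the numbers sent leftward.
By \eqref{eq:small}, the total number of real components of $f$ and $g$ is at most
\begin{equation}\label{eq:budget}
2T_j+\ochi^2+2r\ochi<2am.
\end{equation}

\emph{Choosing the index $k$.}
For a subspace $P\subseteq\C^a$, let $E_k(P)$ be the space of $a\times m$ matrices whose $k$th column lies in $P$ and whose later columns vanish.
Put $E_k=E_k(\C^a)$ and $E_0=\{0\}$.
In the coordinates $(X,Y,\tZ)$, varying $X$ leaves $B$ fixed.
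Let $\rho(E)$ be the real rank of the derivative of $f$ as $X$ varies along $E$.

Similarly, let $F_k(Q)$ be the space of $m\times a$ matrices whose $k$th row lies in $Q$ and whose earlier rows vanish.
Put $F_k=F_k(\C^a)$ and $F_{m+1}=\{0\}$.
In the coordinates $(X,Y,Z)$, varying $Y$ leaves $A$ fixed.
Let $\sigma(F)$ be the real rank of the derivative of $g$ as $Y$ varies along $F$.

We only need $P$ to be $\C^a$ or the column space of $M$, and $Q$ to be $\C^a$ or the row space of $M$.
After shrinking $\mathcal U$, the maps $f$ and $g$ are $C^1$.
Ranks are bounded and lower semicontinuous, so we may shrink $\mathcal U$ again until these finitely many ranks are constant.
Fix $(A,B)\in\mathcal U$ and define the nonnegative integers
\[
\alpha_k=\rho(E_k)-\rho(E_{k-1}),\qquad\beta_k=\sigma(F_k)-\sigma(F_{k+1}).
\]
The sum of all $\alpha_k+\beta_k$ is $\rho(E_m)+\sigma(F_1)$, which is less than $2am$ by \eqref{eq:budget}.
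Hence some $k$ has $\alpha_k+\beta_k<2a$.

\emph{Choosing the perturbations.}
Suppose that $2\dim_\C P>\alpha_k$.
By the constant rank theorem, the small perturbations $X'-X\in E_k(P)$ that preserve $f$ form a manifold of real dimension
\[
\dim_{\mathbb R}E_k(P)-\rho(E_k(P))
\ge\dim_{\mathbb R}E_{k-1}+2\dim_\C P-\rho(E_k)
>\dim_{\mathbb R}E_{k-1}-\rho(E_{k-1}).
\]
The right side is the dimension of the corresponding manifold inside $E_{k-1}$.
Thus there are points $(A',B)\in\mathcal U$, arbitrarily close to $(A,B)$ and with the same value of $f$, for which the last nonzero column $x$ of $X'-X$ has index $k$ and lies in $P$.
In the same way, if $2\dim_\C Q>\beta_k$, there are nearby points $(A,B')\in\mathcal U$ with the same value of $g$ for which the first nonzero row $y$ of $Y'-Y$ has index $k$ and lies in $Q$.
By \eqref{eq:cross}, $A'B'=M+xy$.

The choice $P=Q=\C^a$ is always allowed.
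If $a=2r$, then $\alpha_k<2r$ or $\beta_k<2r$.
In the first case we can replace $P$ by the column space of $M$, and in the second we can replace $Q$ by its row space.
Either replacement gives $\rank(M+xy)\le r$.

\emph{The output does not change.}
The inputs $(A',B)$ and $(A,B)$ have the same right half and produce the same rightward messages, so their transcripts agree.
The symmetric argument applies to $(A,B')$.
Let $\ket{\mathsf l_c}$ and $\ket{\mathsf l_c'}$ be the left output vectors on $(A,B)$ and $(A',B)$, and let $\ket{\mathsf r_c'}$ be the right output vectors on $(A,B')$.
The output on $(A,B')$ is $\sum_c\ket{\mathsf l_c}\otimes\ket{\mathsf r_c'}=\Phi(M)$.
By section~\ref{sec:paste}, the algorithm returns $\sum_c\ket{\mathsf l_c'}\otimes\ket{\mathsf r_c'}$ on $(A',B')$.
The squared distance of such a sum from $\Phi(M)$ depends on the left vectors only through the inner products listed in $f$.
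These agree for the two sums, so the second sum also equals $\Phi(M)$.
\end{proof}

\subsection{Finishing up}

Call a sweeping algorithm \emph{certified} if there is a $\theta<1$ with the following property.
For every seed, and every input whose product has bond dimension two, any returned output satisfies
\[
\norm{\ket{\eta}-H\ket{\psi}}_{\rm F}\le\theta\,\norm{H\ket{\psi}}_{\rm F}.
\]
Every deterministic algorithm with exact recovery and $\ochi\ge2$ is certified, and it returns on all of these inputs.
Applying Proposition~\ref{prop:fool} with $M=0$ gives the first main result.

\begin{theorem}[Certified compression: Lower bound]\label{thm:certified}
For each certified sweeping algorithm, there is an input with $H\ket{\psi}=0$ on which, almost surely, a run that returns obeys the following bound at every middle bond $j$.
\begin{itemize}
\item \textbf{Long chains.} If $n\ge D^2\chi$, the input can be chosen so that
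\[
T_j\ge\frac{W_0^2}{8}-\frac{\ochi^2+1}{2}.
\]
\item \textbf{Shorter chains.} If $n\ge\max\{56,8\log D\}$, the input can be chosen so that
\[
T_j\ge\frac{D\chi\cdot\min\{n,D\chi\}}{600}-\frac{\ochi^2}{2}.
\]
\end{itemize}
\end{theorem}

Put another way, an algorithm that always returns zero on zero products, with less traffic than this, also returns zero on some nonzero product of bond dimension two (for some seed).
Oversampling does not help, since the first bound remains quadratic even for $\ochi=W_0/3$.

Applying the proposition with $a=2r$ gives the second main result.

\begin{theorem}[Randomized compression: Lower bound]\label{thm:random}
Let $\ochi\ge2$ and $n\ge8D\ochi$.
For each sweeping algorithm, there is an input whose product has bond dimension $\ochi$ on which, almost surely, a run that returns $H\ket{\psi}$ exactly has
\[
T_j\ge2(\ochi-1)W_0-10\ochi^2\qquad\text{at every middle bond }j.
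\]
\end{theorem}

Appendix~\ref{app:main} proves both theorems.
It also shows that the zero product is not essential to Theorem~\ref{thm:certified}.

\subsection{Extension: Finite precision}\label{sec:bits}

The perturbations above may be very small, so one might suspect that the gap is an artifact of exact arithmetic.
To address this, we turn to integer inputs and count bits.
In the \emph{bit model}, messages are self-delimiting binary strings, and every bit is charged, including labels.
Local computation is unrestricted and the shared seed is free.
The task is only to decide whether $H\ket{\psi}=0$.
The last message across each bond is marked as such and carries the verdict.

\begin{theorem}[Finite precision: The cost of reliability]\label{thm:bits}
Let $0\le\delta<1/2$, and let $q\ge2$ and $1\le a<W_0/2$ be integers with $n\ge4aD$.
Consider inputs whose cores have integer entries of magnitude at most $W_0^3q^2$ and whose product has bond dimension two.
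Suppose that an algorithm in the bit model errs with probability at most $\delta$ on each such input.
Then, for a fixed distribution over these inputs, the expected number of bits crossing each middle bond is at least
\[
(1-\delta)(W_0-2a)\log\frac{1-\delta}{\delta+4q^{-a}}.
\]
\end{theorem}

The proof is in appendix~\ref{app:bits}.
For $\delta=0$, taking $a$ nearest to $W_0/4$ gives $(1/8-o(1))(D\chi)^2\log q$ bits.
For $1\ll\log(1/\delta)\ll D\chi$, taking $q=2$ and $a=\lceil\log(1/\delta)\rceil$ gives $(1-o(1))D\chi\log(1/\delta)$ bits.

In this construction, nonzero products have norm at least one.
The operator norm of $H$ is at most $\sqrt D$, and $\norm{\ket{\psi}}_{\rm F}\le\norm{A}_{\rm F}\norm{B}_{\rm F}$ is polynomial in $D\chi q$.
Hence an output in canonical form already decides the question if its error is a sufficiently small inverse-polynomial multiple of $\norm{H}\,\norm{\ket{\psi}}_{\rm F}$.

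\subsection{Limitation: Traffic and worst-case inputs}

Traffic measures environment size summed over sweeps, or communication when the chain is divided between processors.
Our theorems do not bound the runtime of a program with free access to all cores.
The hard inputs are artificial and rely on cancellation, so the results are compatible with good performance of deterministic methods on physical problems.
The constant $1/8$ is proved only for long chains, and we have not optimized the constant for shorter ones.

\section{Existing methods and earlier work}\label{sec:existing}

\subsection{Comparison}

Table~\ref{tab:traffic} lists the traffic of the standard methods.
Contract-then-compress passes a triangular factor, and the density matrix method passes a Hermitian Gram matrix.
Either one is described by $(D\chi)^2$ real numbers.

\begin{table}[h]
\centering
\caption{Traffic across one bond. We omit the $\order(\chi^2)$ cost of putting the inputs in canonical form.}\label{tab:traffic}
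\begin{tabular}{lll}\toprule
Method&Traffic&Exact recovery\\\midrule
Contract-then-compress \cite{Ose11}&$(D\chi)^2/2+\order(D\chi\ochi)$&always\\
Density matrix \cite{MFSS24}&$(D\chi)^2/2+\order(D\chi\ochi)$&always\\
Zip-up \cite{SW10}, SDC \cite{MSM+26}&$\order(D\chi\ochi)$&not guaranteed\\
Fitting \cite{VC04}&$\order(D\chi\ochi)$ per sweep&not guaranteed\\
SRC \cite{CET25}&$2D\chi\ochi$&with probability one\\\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:certified} shows that the deterministic methods with small environments have no cheap repair.
Suppose a deterministic method crosses each bond $s$ times with environments of size $p\times D\times\chi$.
If $n\ge D^2\chi$, $D\to\infty$, and $2\le\ochi=o(D\chi)$, then guaranteed recovery requires
\[
sp\ge(1/8-o(1))D\chi.
\]
This holds for every deterministic initial guess, truncation rule, and subspace expansion scheme within the model.
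In the same regime, SRC cannot be given an infallible test of its relative error without quadratic traffic.
This supports the use of statistical error estimates, as in \cite[App.~C]{CET25}.

\subsection{Sharpness}

SRC matches Theorem~\ref{thm:random} when $D\gg1$ and $1\ll\ochi\ll D\chi$.
The next result, proved in appendix~\ref{app:upper}, addresses the other bounds.

\begin{proposition}[Upper bounds]\label{prop:upper}\leavevmode
\begin{enumerate}
\item[(a)] For any one prescribed bond $j$, a deterministic sweeping algorithm achieves exact recovery with $T_j\le(D\chi)^2/8+3D\chi\ochi$.
\item[(b)] A deterministic sweeping algorithm achieves exact recovery with $T_j\le D\chi(2n\ochi^2+\ochi)$ at all bonds.
\item[(c)] In the bit model, with integer entries of magnitude at most $R\ge2$, one can test $H\ket{\psi}=0$ with error probability $\delta>0$ using $D\chi\,[\log(1/\delta)+\order(\log(n\log(D\chi R)))]$ bits per bond.
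\end{enumerate}
\end{proposition}

By (a), the constant $1/8$ in Theorem~\ref{thm:certified} cannot be increased.
That algorithm is impractical, and we do not know whether $1/8$ can be attained at all bonds at once.
By (b) and the density matrix method, the optimal deterministic traffic for $\ochi=2$ is
\[
\Theta\bigl(D\chi\cdot\min\{n,D\chi\}\bigr)
\]
whenever $n\ge\max\{56,8\log D\}$ and $D\chi$ exceeds an absolute constant.
SRC solves the same problem with traffic $4D\chi$.
By (c), the leading term $D\chi\log(1/\delta)$ in section~\ref{sec:bits} is sharp when, in addition, $\log(1/\delta)\gg\log(n\log(D\chi))$.

\subsection{Related lower bounds}

Work on randomized tensor train compression \cite{ABC+23,CDF26,CEMT26} analyzes particular random test matrices.
The negative results in \cite{CEMT26,MSW25} show that product states, or random MPSs of small bond dimension, can be poor probes.
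Our bounds place no restriction on the form of the messages.

Lower bounds for real-valued messages go back to Abelson \cite{Abe80}; see also \cite{LT93,Gri08}.
Chu and Schnitger \cite{CS91,CS95} proved quadratic deterministic communication bounds for singularity and related subspace problems.
Those problems carry no promise that the answer has low rank.
The closest result we know is that of Sherstov and Storozhenko \cite[Thm.~1.8]{SS24} on subspace sums over a finite field $\mathbb F$.
In our notation, and for $r<a\le W/4$, it shows that testing $\rank(AB)\le r$ with constant error takes $\Theta((r+1)W\log|\mathbb F|)$ bits.
This is a finite-field analog of Theorem~\ref{thm:random} up to constants.
It does not give the constant two, the dependence on a small $\delta$, or a quadratic deterministic bound for rank zero versus rank one.
To our knowledge, these statements and their consequences for MPO--MPS products are new.

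Several of our tools are borrowed.
The rank-one promise resembles the promise in unique disjointness \cite{Raz92,KW15}.
The proof of Theorem~\ref{thm:bits} uses the information complexity method \cite{BJKS04,BBCR13}, including its device of fixing later coordinates on one side and earlier coordinates on the other.
Step~2 uses the same ordering, with dimension in place of entropy.
Proposition~\ref{prop:upper}(b) is a hitting set argument in the manner of Heintz and Schnorr \cite{HS80}, and part (c) is Freivalds' fingerprinting \cite{Fre79}.

\appendix

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Put $\kappa=\lceil D_0/2^\ell\rceil$, and divide the first $a\kappa$ sites into $a$ consecutive groups of $\kappa$ sites.
Assign to each $i\in[D_0]$ a distinct pair $(h_i,z_i)\in[\kappa]\times\{0,1\}^\ell$.
For $s\in[a]$, define binary strings of length $\lambda$ as follows.
The string $o(s)$ has a single one, at the first site of group $s$.
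The string $w(s,i)$ has its first one at the $h_i$th site of group $s$, followed by $z_i$ and then by zeros.
The strings $w(s,i)$ are distinct.
Identify $[W]$ with $[D_0]\times[\chi_0]$ and set
\[
L_i=\sum_s\ket{o(s)}\bra{w(s,i)},\qquad
\ket{u_c}=\sum_{s,i}A(s,(i,c))\,\ket{w(s,i)}.
\]
Then $L_i\ket{u_c}=\sum_sA(s,(i,c))\ket{o(s)}$.
Define $\tilde o(t)$, $R_i$, and $\ket{v_c}$ on the last $\lambda$ sites by reflecting this construction, with $B^\top$ in place of $A$.
Put
\[
H=\sum_{i=1}^{D_0}L_i\otimes\Id\otimes R_i,\qquad
\ket{\psi_{A,B}}=\sum_{c=1}^{\chi_0}\ket{u_c}\otimes\ket{0\cdots0}\otimes\ket{v_c}.
\]
Their product is $\Phi(AB)$, where $\Phi$ is the isometry
\[
\Phi(M)=\sum_{s,t}M(s,t)\,\ket{o(s)}\otimes\ket{0\cdots0}\otimes\ket{\tilde o(t)}.
\]
Note also that $HH^\dagger$ is $D_0$ times a projector.

\emph{The cores.}
For each $j\le\lambda$, we list vectors on the first $j$ sites.
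Each will be a linear combination of vectors from the previous list tensored with $\ket0$ or $\ket1$, and the coefficients form the $j$th core.
Call the term $(s,i)$ \emph{finished} if $(s-1)\kappa+h_i+\ell\le j$.
The list consists of
\begin{itemize}
\item the all-zero string;
\item the at most $2^\ell-1$ strings of the form $0\cdots01z$, where $z$ has length less than $\ell$;
\item for each $c\in[\chi_0]$, the sum of the finished terms of $\ket{u_c}$, restricted to the first $j$ sites.
\end{itemize}
A string of the first two kinds extends a string from the previous list.
A sum of the third kind is the previous sum tensored with $\ket0$, plus the terms that finish at $j$.
Each of those terms is an entry of $A$ times an extension of a listed string.
The list has at most $2^\ell+\chi_0=\chi$ members.

For $H$, we list operators in the same way, with all strings restricted to the first $j$ sites:
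\begin{itemize}
\item $\ket{0\cdots0}\bra{0\cdots0}$, and $\ket{o(s)}\bra{0\cdots0}$ for the group $s$ containing site $j$;
\item $\ket{o(s)}\bra{0\cdots01z}$, where $z$ has length less than $\ell$ and group $s$ contains the leading one;
\item for each $i\in[D_0]$, the sum of the finished terms of $L_i$.
\end{itemize}
We omit an operator if the required group does not exist.
Each listed operator is a sum of operators from the previous list tensored with one-site matrix units.
There are at most $2+(2^\ell-1)+D_0=D$ of them.
At $j=\lambda$, all terms are finished, and we keep only the $\ket{u_c}$ and the $L_i$.
The right end is symmetric, and the remaining cores pass the indices $c$ and $i$ along unchanged.

\emph{The product.}
At a bond between the two end blocks, the nonzero part of the unfolding of $\Phi(M)$ is $M$.
At a bond inside the left block, the terms whose one lies to the left of the bond contribute a submatrix of $M$.
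All other terms share the left factor $\ket{0\cdots0}$, so the rank is at most $r+1$.
The right block is symmetric.
A state whose unfoldings have rank at most $r+1$ is an MPS of that bond dimension \cite{Ose11}.\qed

\section{Proofs of Theorems~\ref{thm:certified} and~\ref{thm:random}}\label{app:main}

\subsection{Certified algorithms}

Choose $a$ and $\ell$ with $m\ge1$ and $n\ge4\lambda$.
Fix a seed and a middle bond $j$.
Consider a computation path that returns with $T_j<am-\ochi^2/2$.
The inputs in $\mathcal S(0)$ that follow it form a semialgebraic set, and certification forces the output to be zero on this set.

If the set had an interior point, Proposition~\ref{prop:fool} would give an input with $\rank(A'B')=1$ on which the algorithm returns zero.
By Lemma~\ref{lem:embed}, the product for this input is nonzero and has bond dimension two, which contradicts certification.
So the set has measure zero.

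Take the union over the countably many paths and the middle bonds, and apply Fubini's theorem to the input and the seed.
For almost every input in $\mathcal S(0)$, almost surely, a returning run has $T_j\ge am-\ochi^2/2$ at all middle bonds.
It remains to choose the parameters.

For long chains, take $\ell=0$ and let $a$ be an integer nearest to $W_0/4$.
Since $W_0\ge6$, we have $a,m\ge1$.
Also $a\le D\chi/4$, so $4\lambda\le D^2\chi\le n$.
Finally,
\[
am=W_0^2/8-2(a-W_0/4)^2\ge W_0^2/8-1/2.
\]

For shorter chains, choose $\ell$ with $D/8<2^\ell\le D/4$.
Then $D_0\ge D/2$ and $\chi_0\ge3\chi/4$, so $W\ge3D\chi/8\ge6$.
Moreover, $\lceil D_0/2^\ell\rceil\le7$.
Take $a=\lfloor\min\{n/56,W/4\}\rfloor\ge1$.
Then $\lambda\le7a+\log D\le n/4$, and
\[
am\ge\frac{aW}{2}\ge\frac{\min\{n,D\chi\}}{112}\cdot\frac{3D\chi}{16}\ge\frac{D\chi\cdot\min\{n,D\chi\}}{600}.
\]
This proves Theorem~\ref{thm:certified}.\qed

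\medskip
To avoid zero products, run the same argument with a fixed $M$ of rank one.
The pasted products are then nonzero and have bond dimension three.
So the same bounds, reduced by $\ochi$, hold on an input with a nonzero product for any algorithm whose returned outputs are always exact on nonzero products of bond dimension three.

\subsection{Randomized algorithms}

Take $\ell=0$, $r=\ochi-1$, and $a=2r$, so that $4\lambda\le8D\ochi\le n$.
If $W_0\le4r$, the claimed bound is negative.
We may therefore assume $m=W_0-4r\ge1$.

Let $\mathcal R$ be the set of inputs \eqref{eq:inputs} with $\rank(AB)\le r$.
Their products have bond dimension $\ochi$.
Consider the parameters $(X,Y,Z,M_{11},M_{12},M_{21})$, where the last three are $r\times r$ and $M_{11}$ is invertible.
Set
\[
M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{21}M_{11}^{-1}M_{12}\end{bmatrix},\qquad\tZ=M-Z-XY.
\]
This defines a semialgebraic homeomorphism from the parameter space onto a relatively open subset of $\mathcal R$.

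Fix a seed, a middle bond, and a path satisfying \eqref{eq:small}.
The parameters that follow this path and return the exact product form a semialgebraic set.
Suppose that it has an interior point.
Then there is a nonempty relatively open set $\mathcal V\subseteq\mathcal R$ on which the algorithm follows this path and is exact.
Pick a product $M$ attained in $\mathcal V$, necessarily of rank $r$, and apply Proposition~\ref{prop:fool} to $\mathcal V\cap\mathcal S(M)$.

Because $a=2r$, the resulting inputs $(A',B')$ can be taken in $\mathcal R$.
They come arbitrarily close to a point of $\mathcal V$, so some of them lie in $\mathcal V$.
On these inputs the algorithm returns $\Phi(M)\ne\Phi(A'B')$, a contradiction.

The parameter set therefore has measure zero.
As before, a countable union and Fubini's theorem show that, for almost every parameter, almost surely, an exact run satisfies
\[
T_j\ge2r(W_0-4r)-\ochi^2/2-r\ochi\ge2rW_0-10\ochi^2
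\]
at all middle bonds.\qed

\section{Proof of Theorem~\ref{thm:bits}}\label{app:bits}

Use Lemma~\ref{lem:embed} with $\ell=0$, and put $m=W_0-2a$ and $N=a^2mq^2$.
Draw the entries of $X$ and $Y$ uniformly from $\{0,\dots,q-1\}$ and those of $Z$ uniformly from $\{0,\dots,N-1\}$, all independently.
Set $\tZ=-Z-XY$, so that $AB=0$.
All entries have magnitude at most $N+mq^2\le W_0^3q^2$.

Fix a middle bond.
Let $\xi$ be the seed, $\tau$ the transcript, and $K$ its expected length, which we may assume finite.
Given $(B,\xi)$, the rightward bits are a prefix-free encoding of $\tau$.
Given $(A,\xi)$, so are the leftward bits.
Hence the conditional mutual informations satisfy
\begin{equation}\label{eq:info}
I(\tau;A\mid B,\xi)+I(\tau;B\mid A,\xi)\le K.
\end{equation}

\emph{Choosing the index $k$.}
Write $X_k$ for the $k$th column of $X$ and $Y_k$ for the $k$th row of $Y$, with similar notation for ranges of indices.
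For $k\in[m]$, define
\[
G=(\xi,X_{>k},Y_{<k}),\qquad U=(X_k,\ Z+X_{<k}Y_{<k}),\qquad V=(Y_k,\ \tZ+X_{>k}Y_{>k}),
\]
and let $I_k=I(\tau;U\mid V,G)+I(\tau;V\mid U,G)$.
The second components of $U$ and $V$ sum to $-X_kY_k$.
So $U$ is equivalent to $X_k$ given $V$, and $V$ is equivalent to $Y_k$ given $U$.

The second component of $V$ equals $-Z-X_{\le k}Y_{\le k}$, so $Y_{>k}$ is independent of $(X_k,V,G)$.
Also, $Y_k$ is independent of $(U,G,X_{<k})$.
Conditioning on $Y_{>k}$ in the first term of $I_k$, and on $X_{<k}$ in the second, therefore cannot decrease either term.
This gives
\[
I_k\le I(\tau;X_k\mid B,\xi,X_{>k})+I(\tau;Y_k\mid A,\xi,Y_{<k}).
\]
By the chain rule and \eqref{eq:info}, $\sum_kI_k\le K$.
Fix $k$ with $I_k\le K/m$.

\emph{Pasting.}
Given $(G,U,V)$, the block $X_{<k}$ is uniform over the values that put $Z$ in its allowed range, and this condition involves only $(G,U)$.
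The block $Y_{>k}$ is uniform and independent of it.
Thus $A$ and $B$ are conditionally independent, with laws determined by $(G,U)$ and $(G,V)$ respectively.

Fix the value of $G$.
For any individually possible values $u$ and $v$, draw $A$ and $B$ independently from these two laws, and let $p_t(u,v)$ be the probability of the transcript $t$.
By section~\ref{sec:paste}, the inputs with transcript $t$ form a product set.
So $p_t(u,v)$ is a function of $u$ times a function of $v$, and
\begin{equation}\label{eq:rect}
p_t(u',v')\,p_t(u,v)=p_t(u',v)\,p_t(u,v').
\end{equation}

Given $(G,U,V)$, draw $U'$ from the law of $U$ given $(V,G)$, and independently draw $V'$ from the law of $V$ given $(U,G)$.
Build an input from $(G,U',V')$ as above.
Let $\pi$ be the overall probability that the algorithm declares its product to be zero.
We bound $\pi$ from both sides.

\emph{Upper bound on $\pi$.}
The calculation in \eqref{eq:cross} shows that the new input has matrix product $(X_k'-X_k)(Y_k'-Y_k)$.
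This has rank at most one, and each half of the input obeys the bound on entries, so the guarantee of the algorithm applies.

We have $\Prob\{Y_k'=Y_k\}=q^{-a}$.
Given $G$, the variable $V$ takes at most $q^a(N+mq^2)^{a^2}\le3q^aN^{a^2}$ values, and each value of $(X_k,V)$ has probability at most $q^{-2a}N^{-a^2}$.
Therefore
\[
\Prob\{X_k'=X_k\mid G\}\le\sum_v\max_x\Prob\{X_k=x,V=v\mid G\}\le3q^{-a}.
\]
Outside these two events the product is nonzero.
Hence $\pi\le\delta+4q^{-a}$.

\emph{Lower bound on $\pi$.}
Let $\mathcal Z$ be the set of transcripts with the verdict ``zero.''
Apply \eqref{eq:rect} and average over $U'$ and $V'$ to get
\[
\pi\ge\E\sum_{\substack{t\in\mathcal Z\\p_t(U,V)>0}}\frac{\Prob(t\mid V,G)\,\Prob(t\mid U,G)}{p_t(U,V)}
=\E\bigl[\mathbf 1\{\tau\in\mathcal Z\}\,2^{-J}\bigr],
\]
where
\[
J=\log\frac{p_\tau(U,V)}{\Prob(\tau\mid V,G)}+\log\frac{p_\tau(U,V)}{\Prob(\tau\mid U,G)}.
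\]
By definition, $\E J=I_k$.
By Bayes' rule, the conditional mean of each term of $J$ given $\tau$ is an average of relative entropies, so $\E[J\mid\tau]\ge0$.
Since $\Prob\{\tau\in\mathcal Z\}\ge1-\delta$, it follows that $\E[J\mid\tau\in\mathcal Z]\le I_k/(1-\delta)$.
Jensen's inequality now gives
\[
\delta+4q^{-a}\ge\pi\ge(1-\delta)\,2^{-K/((1-\delta)m)}.
\]
Solving for $K$ proves the theorem.\qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\emph{Part (a).}
Put $w=D\chi$.
Gather the left cores at site $j$ and the right cores at site $j+1$, which costs nothing at bond $j$.
Each side computes a rank factorization of its half of the uncompressed product.
The unfolding becomes $EABE'$, where $E$ has full column rank, $E'$ has full row rank, and $A\in\C^{a\times w}$ and $B\in\C^{w\times b}$ contain identity submatrices of orders $a$ and $b$.
If the product has bond dimension $\ochi$, then $\rank(AB)\le\ochi$.
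The sides exchange $a$, $b$, and the positions of the identity submatrices as labels.
By symmetry, assume $a\le b$.

The right side knows that $A$ lies in the affine variety of matrices with this identity submatrix and with $\rank(AB)\le\ochi$.
If $a\le\ochi$, this variety has dimension at most $w\ochi$.
Otherwise, since $A\mapsto AB$ is onto, the rank condition has codimension $(a-\ochi)(b-\ochi)$ in $\C^{a\times w}$.
The condition is invariant under $\mathrm{GL}_a$, so fixing the identity submatrix removes $a^2$ further dimensions.
The dimension is then at most
\[
aw-a^2-(a-\ochi)(b-\ochi)\le a(w-2a)+2w\ochi\le w^2/8+2w\ochi.
\]

By Noether normalization, a generic linear map to a space of the same dimension as the variety has finite fibers on it.
Some such map has integer coefficients.
The right side finds one by search and names it in a label, and the left side replies with its value at $A$.
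This leaves finitely many candidates.
The right side names disjoint rational boxes around them, and the left side says which box contains $A$, using labels only.

The right side now computes a rank factorization of $AB$ and sends back the left factor, which has at most $w\ochi$ entries.
Since this factorization is minimal, the internal unfoldings of each half have the same ranks as those of $H\ket{\psi}$.
Each side splits its half into cores of bond dimension $\ochi$ and distributes them.

\emph{Part (b).}
Let $\mathcal M_j$ be the Zariski closure of the set of $j$-site MPSs of bond dimension $\ochi$.
It is a cone of dimension at most $p=2n\ochi^2$.
Choose $p$ product states in turn, and intersect each $\mathcal M_j$ with the hyperplane that pairs to zero with the first $j$ factors of the chosen state.
A nonzero vector has nonzero pairing with a generic product state.
So each state can be chosen so that its hyperplanes contain no positive-dimensional component of the current intersections.
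After $p$ choices, every intersection is $\{0\}$.

Run SRC with these fixed states as the columns of its test matrix $\Omega$, and discard dependent columns at each orthogonalization.
Each matrix $B$ that SRC factors has rank at most $\ochi$.
Its row space consists of partial contractions of $H\ket{\psi}$ over the sites after some $j$, and so lies in $\mathcal M_j$.
Thus $\rank(B\Omega)=\rank B$, and every step is exact.
The two sweeps carry at most $D\chi p$ and $D\chi\ochi$ scalars.

\emph{Part (c).}
The entries of $H\ket{\psi}$ are integers with at most $b=\order(n\log(D\chi R))$ bits, where we take $b\ge n$.
Use the seed to draw a uniform prime in $[P,2P]$ and a uniform product state over the corresponding field.
Contract this state with $H\ket{\psi}$ in one sweep, carrying $D\chi$ residues, and answer ``zero'' if the result vanishes.
A fixed nonzero entry vanishes modulo the prime with probability $\order(b/P)$.
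If it does not vanish, the contraction is a nonzero polynomial of degree $n$ in the product state, and it evaluates to zero with probability at most $n/P$.
Taking $P$ to be a sufficiently large constant multiple of $b/\delta$ completes the proof.\qed

\end{document}
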